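# Low Sign-Rank Can Require Doubly Exponential Entries, Even with Polynomial Slack in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign-rank of a $\pm1$ matrix is the least rank of a real matrix with the same signs. For an $N\times N$ matrix, attaining this minimum exactly is known to require numbers of exponentially many bits in the worst case. We ask whether reasonable numbers suffice once the rank may grow by a polynomial, and we prove that they do not. For every constant $C$ there are $N\times N$ matrices of sign-rank at most $r$ such that every matrix of rank at most $r^C$ with the same signs has two entries of ratio $2^{2^{N^{\Omega(1)}}}$. This matches the general upper bound $2^{2^{N^{O(1)}}}$.

Our matrices come from decision lists of threshold rules on $W$ variables. For this class we determine the tradeoff: at rank $W^C$, the number of bits needed is $\exp(W^{\Theta(1/C)})$.

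As a consequence, an unbounded-error protocol on $n$-bit inputs can need $2^{2^{\Omega(n)}}$ random bits to come within a constant factor of the optimal communication.

**Key words.** Sign-rank; bit complexity; unbounded-error communication; dimension complexity; decision lists.

**AMS subject classifications.** 68Q11, 68Q17, 52C40

## 1. Introduction

A real matrix $M$ *sign-represents* a $\pm1$ matrix $A$ if $A_{xy}M_{xy}>0$ for all $x,y$. The least rank of such an $M$ is the *sign-rank* of $A$. It characterizes unbounded-error communication [16] and the dimension needed to embed a concept class in halfspaces. Strong lower bounds on it were proved by Forster [7] for Hadamard matrices and by Razborov and Sherstov [19] for $\mathsf{AC}^0$.

The definition charges nothing for the size of the numbers in $M$. To measure that size, call
$$\max_{x,y}|M_{xy}|\,\big/\,\min_{x,y}|M_{xy}|$$
the *spread* of $M$. Let $\operatorname{spr}_\rho(A)$ be the infimum of the spread over all sign-representations of $A$ of rank at most $\rho$. An integer sign-representation of that rank has an entry of at least $\log\operatorname{spr}_\rho(A)$ bits.

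Let $A$ be an $N\times N$ matrix of sign-rank $r$. General bounds for polynomial inequalities [2] give $\operatorname{spr}_r(A)\le 2^{2^{O(rN)}}$. Goodman, Pollack, and Sturmfels [8] showed that doubly exponential coordinates are sometimes necessary, already for point configurations in the plane. Related results hold for oriented matroids and geometric graphs [13, 11, 12]. These lower bounds encode repeated squaring by projective constructions, and they concern realizations in the original dimension.

In complexity theory, however, sign-rank matters only up to a polynomial. This suggests a question that we have not seen asked. *If rank $r^{100}$ is allowed, do numbers of $\operatorname{poly}(N)$ bits suffice?* Our main result is that the doubly exponential behavior survives any polynomial increase in the rank.

**Theorem 1.1 (Main result).** *For every $C\ge1$ there is $\delta>0$ with the following property. For all large $r$ there is an $N\times N$ sign matrix $A$, with $N\le r^{1/\delta}$, such that*
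$$\text{sign-rank}(A)\le r\qquad\text{and}\qquad \operatorname{spr}_{r^C}(A)\ge 2^{2^{N^\delta}}.$$

Thus the number of *bits* is exponential in the *order* of the matrix.

The earlier lower bounds known to us that tolerate extra rank are much smaller. Separations of sign-rank from discrepancy [5, 20, 10] bound the spread through margin complexity (see [22, §7]). Margin complexity is at most $\sqrt N$, so they certify only $O(\log N)$ bits. Weight lower bounds for threshold polynomials [3, 17] use a fixed Boolean basis, for which Cramer's rule limits the number of bits to $O(\rho\log\rho)$. More generally, an argument that gains a bounded factor from one entry to the next cannot certify more than $O(N^2)$ bits.

The matrix in Theorem 1.1 is a random submatrix of a simple explicit one. A *threshold list* on $y\in\{0,\dots,Q-1\}^W$ is a sequence of at most $W$ rules $(w_p,a_p,b_p)$, where $w_p\in[W]$, $a_p\in\{0,\dots,Q-1\}$, $b_p\in\{-1,+1\}$, and $a_1=0$. Rule $p$ *fires* if $y_{w_p}\ge a_p$. The output is $b_p$ for the last rule $p$ that fires. Let $\mathrm{DL}_{W,Q}=[g(y)]_{g,y}$, where $g$ ranges over all threshold lists. This matrix has sign-rank at most $W^2$, and we determine how its precision falls as the rank grows.

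**Theorem 1.2 (Rank versus precision).** *Let $W$ be large and $Q=2^{\lceil\log^3W\rceil}$. For $2\le C\le\frac{\log W}{1000\log\log W}$,*
$$W^{1/(1000C)}\ \le\ \log\log\operatorname{spr}_{W^C}(\mathrm{DL}_{W,Q})\ \le\ W^{9/C}.$$

### 1.1. Communication complexity

An unbounded-error protocol uses private coins and must be correct with probability above $1/2$ on every input. Paturi and Simon [16] proved that the least cost $U(f)$ of such a protocol is the logarithm of the sign-rank, up to an additive constant. Coin flips are free in this model, which is what distinguishes it from $\mathsf{PP}^{cc}$; see [1] and [19, §7].

For bounded error, Newman's theorem [14] shows that $O(\log n)$ coins suffice at a small additive cost in communication. For unbounded error the situation is very different.

**Corollary 1.3 (Coin flips).** *For every $C\ge1$ and infinitely many $n$, there is $f:\{0,1\}^n\times\{0,1\}^n\to\{-1,+1\}$ such that every unbounded-error protocol for $f$ of cost at most $C\cdot U(f)$ tosses $2^{2^{\Omega(n)}}$ fair coins in the worst case.*

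*Proof.* Apply Theorem 1.1 with exponent $2C$, and repeat rows and columns to reach order $2^n<2N$. The expected outputs of a protocol of cost $k$ form a sign-representation of rank at most $2^{k+1}$. For $k\le C(\log r+O(1))$ this rank is at most $r^{2C}$. If at most $T$ coins are tossed, the entries are nonzero multiples of $2^{-T}$ in $[-1,1]$. Hence $T\ge2^{N^\delta}$. ∎

### 1.2. Learning theory

The dimension complexity of a concept class is the least number of real features in which every concept is a halfspace through the origin. It equals the sign-rank of the class's matrix [19, §1.2], and it is hard to compute exactly [4]. Our result shows that a nearly optimal embedding may be too long even to write down.

**Corollary 1.4 (Embeddings).** *For every $C\ge1$ and all large $r$, there is a class of $N=r^{\Theta(1)}$ concepts on $N$ points, of dimension complexity at most $r$, such that every embedding with at most $r^C$ integer features has a feature value of $2^{N^{\Omega(1)}}$ bits.*

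This follows from Theorem 1.1 and Proposition 2.4 below. In particular, an algorithm that outputs, in binary, an embedding whose dimension is polynomial in the optimum needs time $2^{N^{\Omega(1)}}$. No complexity assumption is involved.

### 1.3. Our proof and techniques

We fix vectors for the columns and show that they fail to realize a random threshold list with reasonable precision. The rules are grouped into phases. A *profile* specifies, for each phase, how far an input may exceed the thresholds of that phase. We follow the largest log-magnitude of the list's linear functional on the inputs that a profile allows. This quantity has three properties.

1. *Few phases matter.* All but $O(C)$ phases can be switched off at a small additive loss. This comes from a rescaling of the columns under which each one is controlled by a random grid through it (Section 4). The rescaling is a relative of Forster's normalization [7] and of outlier removal [6]. Its new feature is that one set of weights serves all grids on average.

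2. *A new phase gives an additive gain,* even if its thresholds are only just met (Section 5). Here we combine Beigel's doubling argument [3] with Sherstov's pattern matrices [21].

3. *A gain can be multiplied.* The column vectors do not know where the thresholds are. A functional that grows just past a threshold must therefore grow much more further on (Section 6).

Section 7 combines these properties. Adding phases eventually makes an old phase redundant. A younger phase then accounts for part of the old one's contribution, and the third property multiplies that part. A lexicographic potential turns this into exponential growth of the *logarithm* of the spread. Section 8 assembles the proof and reduces the number of rows by sampling.

## 2. Preliminaries

We write $\log$ for the binary logarithm and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

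### 2.1. Matrix analysis

For a positive definite matrix $H$, put $H[v]=v^{\mathsf T}Hv$. The Cauchy–Schwarz inequality gives
$$\langle v,u\rangle^2\le H^{-1}[u]\,H[v].\tag{2.1}$$
If $H\preceq H'$, then all eigenvalues of $H^{-1}H'$ are at least $1$, and so
$$H'\preceq\frac{\det H'}{\det H}\,H.\tag{2.2}$$

### 2.2. Pattern matrices

Nisan and Szegedy proved that approximating OR on $k$ bits within $1/3$ requires degree at least $\sqrt{k/6}$. We use the dual form of this result.

**Theorem 2.1 (Nisan and Szegedy [15]).** *Let $D\ge1$ and $k\ge6D^2$. There is $\psi:\{0,1\}^k\to\mathbb R$ that is orthogonal to all polynomials of degree less than $D$ and satisfies $\sum_e|\psi(e)|=1$ and $\psi(0)>1/3$.*

The *pattern matrix* $\Psi$ of $\psi$ with block size $q$ has rows $x\in\{0,1\}^{k\times q}$, columns $(j,e)\in[q]^k\times\{0,1\}^k$, and entries $\psi(x_{1j_1}\oplus e_1,\dots,x_{kj_k}\oplus e_k)$.

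**Theorem 2.2 (Sherstov [21]; see [19, Thm. 2.6]).** $\|\Psi\|=\sqrt{2^{qk+k}q^k}\,\max_S|\hat\psi(S)|\,q^{-|S|/2}$.

For $\psi$ as in Theorem 2.1, every $|\hat\psi(S)|$ is at most $2^{-k}$, and $\hat\psi(S)=0$ for $|S|<D$. Therefore
$$\|\Psi\|^2\le2^{qk}(q/2)^kq^{-D}.\tag{2.3}$$

### 2.3. Vector configurations

Let $Y$ be a finite set. A map $U:Y\to\mathbb R^\rho$ *realizes* $g:Y\to\{-1,+1\}$ if some $v$ has $g(y)\langle v,U(y)\rangle>0$ for all $y$. It does so *with unit margin* if some unit vector $v$ has $g(y)\langle v,U(y)\rangle\ge1$ for all $y$. The next three facts are standard.

**Proposition 2.3.** *Let $M$ have rank at most $\rho$ and spread at most $S$. Then one map $U$ into $\mathbb Z^\rho$, with entries at most $2\rho S$ in absolute value, realizes the signs of every row of $M$.*

*Proof.* Scale $M$ so that $1\le|M_{xy}|\le S$. Among the rows, choose a basis of the row space of maximum volume. Every row is then a combination of the basis rows with coefficients in $[-1,1]$. Let $U(y)$ list the entries of the basis rows in column $y$, multiplied by $\rho$, rounded, and padded with zeros. Rounding changes each combination by at most $\rho/2$, so no sign changes. ∎

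**Proposition 2.4.** *Let $U:Y\to\mathbb Z^\rho$ have entries at most $Z$ in absolute value, where $Z\ge1$. Then $(\rho Z)^{\rho+1}U$ realizes with unit margin every function that $U$ realizes. Its vectors have norm at most $(\rho Z)^{\rho+2}$.*

*Proof.* If the system $g(y)\langle v,U(y)\rangle\ge1$ is feasible, Cramer's rule gives a solution whose coordinates are quotients of integer determinants of order at most $\rho$. This solution has norm at most $\sqrt\rho\,\rho!\,Z^\rho\le(\rho Z)^{\rho+1}$. ∎

**Proposition 2.5.** *Let $|Y|=P\ge\rho$. As $U:Y\to\mathbb R^\rho$ varies, the set of functions realized by $U$ takes at most $2^{O(P^3)}$ values.*

*Proof.* This set is determined by the oriented matroid of $U$, and hence by the signs of the minors of the $P\times\rho$ matrix $U$. There are at most $4^P$ minors, each of degree at most $P$, in at most $P^2$ variables. They have at most $(O(P4^P))^{P^2}$ sign patterns [18]. ∎

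## 3. An upper bound

The case $k=1$ of the following construction is essentially Hansen and Podolskii's max-plus representation of linear decision lists [9].

**Proposition 3.1.** *Let $W,Q\ge2$, $k\ge1$, and $h=\lceil W^{1/k}\rceil$. Then $\mathrm{DL}_{W,Q}$ has a sign-representation of rank at most $(Wh)^k\le W^{2k}$ whose spread $S$ satisfies $\log\log S=O(kh\log Q)$.*

*Proof.* Name the positions of a list by words $p\in[h]^k$, in increasing lexicographic order. Put $z_p=2(y_{w_p}-a_p)+1$. Then $1\le|z_p|<2Q$, and $z_p>0$ exactly when rule $p$ fires.

A *chain* is a sequence of positions $p^1,\dots,p^k$ in which $p^{j+1}$ agrees with $p^j$ in its first $j$ letters. Its *score* is
$$\sum_{j=1}^k\Gamma^{k-j}e_j,\qquad\text{where}\quad e_j=(2Q)^{p^j_j}z_{p^j},\quad\Gamma=2(2Q)^{h+1}.$$
Scores are ordered as the vectors $(e_1,\dots,e_k)$ are ordered lexicographically.

Let $p^*$ be the last rule that fires. Among the positions that share their first $j-1$ letters with $p^*$, the value $e_j$ is maximized only by firing rules that share the $j$th letter as well. By induction, every chain of maximum score ends in $p^*$.

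There are at most $W^k$ chains, so
$$M_{g,y}=\sum_{\text{chains}}b_{p^k}\,(2W^k)^{\text{score}}$$
has sign $g(y)$. Its magnitude is between $1/2$ and $W^k$ times that of its largest term. The maximum score lies in $[0,\Gamma^k]$, which gives the bound on the spread.

As a function of $y$, each term is determined up to a scalar by the $k$ pairs $(w_{p^j},p^j_j)$. Hence the rank is at most $(Wh)^k$. ∎

## 4. A rescaling for random grids

Fix a finite set $\Omega$ and integers $n,q\ge1$. The elements of $\Omega^n$ are called *points*. A *grid* is an array $b=(b_{ij})$ over $\Omega$, with $i\in[n]$ and $j\in\{0,\dots,q\}$. For $j\in\{0,\dots,q\}^n$, let $b[j]$ be the point $(b_{1j_1},\dots,b_{nj_n})$. A random grid has independent uniform entries.

**Lemma 4.1.** *Let $U:\Omega^n\to\mathbb R^\rho$ have norms at most $R$, where $R\ge1$. There are weights $0<\alpha(\omega)\le2(q+1)^nR^2$ and a function $\sigma\ge0$ on grids such that:*

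1. *$\alpha(\omega^*)\ge1$ for some point $\omega^*$;*
2. *$\mathbf E[\sigma(b)\mid b[0]=\omega]\le2\rho$ for every point $\omega$;*
3. *if $f(\omega)=\sqrt{\alpha(\omega)}\,\langle v,U(\omega)\rangle$ with $\|v\|=1$, then every grid with $|f(b[0])|\ge1$ satisfies*
$$f(b[0])^2\le2\sigma(b)\,\mathop{\mathbf E}_j f(b[j])^2.\tag{4.1}$$

*Proof.* Put $\bar\alpha=2(q+1)^nR^2$ and
$$H_\alpha(b)=I+\sum_j\alpha(b[j])\,U(b[j])U(b[j])^{\mathsf T}.$$
Choose $\alpha:\Omega^n\to(0,\bar\alpha]$ to maximize
$$2\rho\mathop{\mathbf E}_\omega\ln\alpha(\omega)-\mathop{\mathbf E}_b\ln\det H_\alpha(b).\tag{4.2}$$
The maximum is attained, because $\det H_\alpha\ge1$ and so (4.2) tends to $-\infty$ as any weight tends to $0$.

For $\alpha\equiv\bar\alpha$ we have $H_\alpha\preceq\bar\alpha^2I$, so (4.2) is nonnegative. The maximizer therefore has $\mathbf E\ln\alpha\ge0$. This proves the first claim.

Define
$$\sigma(b)=(q+1)^n\,\alpha(b[0])\,H_\alpha(b)^{-1}[U(b[0])].$$
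The derivative of $\ln\det H_\alpha(b)$ with respect to $\ln\alpha(\omega)$ is
$$\sum_{j:\,b[j]=\omega}\alpha(\omega)\,H_\alpha(b)^{-1}[U(\omega)].$$
Permuting the entries within each row of $b$ preserves both $H_\alpha(b)$ and the distribution of $b$. Hence all $j$ contribute equally in expectation, and the derivative of (4.2) equals
$$|\Omega|^{-n}\big(2\rho-\mathbf E[\sigma(b)\mid b[0]=\omega]\big).$$
Decreasing $\alpha(\omega)$ is always permitted, so this derivative is nonnegative. This proves the second claim.

Finally, (2.1) gives
$$f(b[0])^2\le(q+1)^{-n}\sigma(b)\Big(1+\sum_jf(b[j])^2\Big).$$
The sum is at least $1$ when $|f(b[0])|\ge1$, and (4.1) follows. ∎

## 5. Growth from alternating signs

Let $a=(a_{i,t,j})$ be an array over $\Omega$, with $i\in[k]$, $t\in\{0,\dots,L\}$, and $j\in[q]$. For $z\in\{0,\dots,L\}^k$, define the multiset
$$\operatorname{Box}(z)=\{(a_{1,z_1,j_1},\dots,a_{k,z_k,j_k}):j\in[q]^k\}.$$
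Call $f:\Omega^k\to\mathbb R$ *alternating on $a$* if
$$0\le(-1)^{\max_iz_i}f\le1\quad\text{on }\operatorname{Box}(z),\text{ for every }z.$$
The next lemma shows that an alternating function from a fixed low-dimensional space is small on the first box.

**Lemma 5.1.** *Let $\mathcal F$ be a linear space of functions on $\Omega^k$, of dimension at most $\rho$, and let $k\ge6D^2$ with $D\ge1$. Let $\eta(a)$ be the supremum of the average of $|f|$ on $\operatorname{Box}(0)$, over all $f\in\mathcal F$ that are alternating on $a$. If $a$ has independent uniform entries, then*
$$\mathbf E\,\eta(a)\le2^{-L}+6\sqrt\rho\,q^{-D/2}.$$

*Proof.* Define $\eta(a,z)$ in the same way, with the average taken on $\operatorname{Box}(z)$. Let $\mu_t$ be the maximum of $\mathbf E\,\eta(a,z)$ over all $z$ with $\max_iz_i=t$. Since $\mu_L\le1$, it is enough to prove that
$$\mu_t\le\tfrac12\mu_{t+1}+3\sqrt\rho\,q^{-D/2}\qquad(t<L).\tag{5.1}$$

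Fix $z$ with maximum $t$, and take $\psi$ from Theorem 2.1. For $e\in\{0,1\}^k$, obtain $z^e$ from $z$ by writing $t+1$ wherever $e_i=1$. Put $\xi_{i,j,0}=a_{i,z_i,j}$ and $\xi_{i,j,1}=a_{i,t+1,j}$. Each $f\in\mathcal F$ gives a vector
$$u(j,e)=f(\xi_{1,j_1,e_1},\dots,\xi_{k,j_k,e_k}),$$
and these vectors form a space $V$ of dimension at most $\rho$. Define
$$\epsilon(\xi)=\sup_{u\in V,\ \|u\|_\infty\le1}\Big|\sum_e\psi(e)\mathop{\mathbf E}_ju(j,e)\Big|.$$

For $x\in\{0,1\}^{k\times q}$, obtain $\xi^x$ by exchanging $\xi_{i,j,0}$ and $\xi_{i,j,1}$ whenever $x_{ij}=1$. Let $\Pi$ be the orthogonal projection onto $V$, and let $\Psi_x$ be row $x$ of the pattern matrix. Then
$$\epsilon(\xi^x)=q^{-k}\sup_{u\in V,\ \|u\|_\infty\le1}|\langle\Psi_x,u\rangle|\le(2/q)^{k/2}\,\|\Pi\Psi_x\|.$$
By (2.3),
$$\mathop{\mathbf E}_x\|\Pi\Psi_x\|^2\le2^{-qk}\rho\,\|\Psi\|^2\le\rho\,(q/2)^kq^{-D}.$$
Each $\xi^x$ has the same distribution as $\xi$. Hence $\mathbf E\,\epsilon(\xi)\le\sqrt\rho\,q^{-D/2}$.

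An alternating $f$ has opposite signs on $\operatorname{Box}(z)$ and $\operatorname{Box}(z^e)$ for every $e\ne0$. Therefore
$$\psi(0)\,\eta(a,z)\le\epsilon(\xi)+\sum_{e\ne0}\max\{\psi(e),0\}\,\eta(a,z^e).$$
The positive values of $\psi$ sum to $1/2$ and $\psi(0)>1/3$, so the coefficients in the last sum total less than $1/6$. Taking expectations gives (5.1). ∎

## 6. Increasing sequences of quadratic forms

We now show that at most steps of an increasing sequence of forms, no vector makes a large part of its remaining growth. The number of exceptional steps is only doubly logarithmic in the total growth, which is essential for our purposes.

**Lemma 6.1.** *Let $H_0\preceq H_1\preceq\dots\preceq H_K\preceq e^BH_0$ be positive definite $\rho\times\rho$ matrices, and let $0<\gamma\le1/4$. For all but at most $\rho\ln(1+B)/\gamma$ indices $k\in\{0,\dots,K-1\}$,*
$$\ln\frac{H_{k+1}[v]}{H_k[v]}\le\gamma\ln\frac{H_K[v]}{H_k[v]}+1\qquad\text{for all }v\ne0.$$

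*Proof.* Change basis so that $H_K=I$. Write the ordered eigenvalues of $H_k$ as $e^{-\lambda_i(k)}$. Each $\lambda_i(k)$ lies in $[0,B]$ and is nonincreasing in $k$. So the potential $\sum_i\ln(1+\lambda_i(k))$ is nonincreasing, and it drops by more than $\gamma$ on at most $\rho\ln(1+B)/\gamma$ steps.

Consider any other step $k$ and a unit vector $v$. Write $H_k[v]=e^{-x}$, where $x\ge0$. For $\lambda\ge0$,
$$-\frac{d}{d\lambda}\ln(e^{-\lambda}+e^{-x})=\frac1{1+e^{\lambda-x}}\le\frac{1+x}{1+\lambda}.$$
The inequality is clear for $\lambda\le x$. For $\lambda>x$ it follows from $1+\lambda\le(1+x)e^{\lambda-x}$.

Integrating from $\lambda_i(k+1)$ to $\lambda_i(k)$ and summing over $i$, we obtain
$$\ln\frac{\det(H_{k+1}+e^{-x}I)}{\det(H_k+e^{-x}I)}\le\gamma(1+x).$$
By (2.2), $H_{k+1}[v]\le e^{\gamma(1+x)}\cdot2e^{-x}$. The lemma follows because $\gamma+\ln2\le1$. ∎

## 7. From additive to multiplicative growth

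A *profile* is a vector $\pi\in\{0,1,2,\dots\}^m$. Its coordinates are called *phases* and its values *levels*. Let $\mathbf e_s$ be the $s$th unit vector. If $s$ is the last nonzero phase of $\pi$, put
$$\pi^0=\pi-\pi_s\mathbf e_s,\qquad\pi^+=\pi+\mathbf e_s.$$
Fix an integer $d\ge1$. A nonzero profile is *small* if it has at most $d$ nonzero phases, all its levels are at most $d+1$, and its last nonzero level is at most $d$.

**Lemma 7.1.** *Let $\Lambda$ be a coordinatewise nondecreasing function from profiles to $[0,B]$, and let $E\ge1$. Assume the following.*

* *(Gain) If $\pi$ vanishes on phases $s,\dots,m$, then $\Lambda(\pi+\mathbf e_s)\ge\Lambda(\pi)+(d+2)E$.*
* *(Drop) If $\pi$ has $d+1$ nonzero phases, then one of them can be set to zero while decreasing $\Lambda$ by at most $E$.*
* *(Promote) If $\pi$ is small, then $\Lambda(\pi^+)-\Lambda(\pi^0)\ge2d\,\big(\Lambda(\pi)-\Lambda(\pi^0)-E\big)$.*

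*Then $m<(1+\log(1+B))^d$.*

*Proof.* Let $\pi_{<i}$ be the profile that keeps only the first $i-1$ nonzero phases of $\pi$. Put
$$t_i(\pi)=\Lambda(\pi)-\Lambda(\pi_{<i}),\qquad\Phi(\pi)=\big(\lfloor\log(1+t_i(\pi))\rfloor\big)_{i=1,\dots,d}.$$
The vector $\Phi$ has at most $(1+\log(1+B))^d$ possible values. Starting from $\pi=0$, we make $m$ steps, each of which increases $\Phi$ lexicographically. This will prove the lemma.

After step $s$, the profile will be supported on $[s]$ and have at most $d$ nonzero phases. The $i$th of these will have level at most $d+2-i$.

Suppose that before step $s$ there are $k<d$ nonzero phases. Replace $\pi$ by $\pi+\mathbf e_s$. None of $t_1,\dots,t_k$ decreases, and by (Gain) the value $t_{k+1}$ rises from $0$ to at least $1$.

Suppose instead that there are $d$ nonzero phases. Apply (Drop) to $\pi+\mathbf e_s$. Say the $i$th nonzero phase is removed, leaving $\chi$. Then
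$$\Lambda(\chi)\ge\Lambda(\pi)+(d+1)E.$$
In particular $\chi\ne\pi$, so $i\le d$. Also $\chi_{<i}=\pi_{<i}$. By telescoping, some $j\in\{i,\dots,d\}$ satisfies
$$\Lambda(\chi_{<j+1})-\Lambda(\chi_{<j})\ge\frac{t_i(\pi)+(d+1)E}{d}.$$

The $j$th nonzero phase of $\chi$ was in position $j+1$ before the removal, so its level is at most $d+1-j$. Hence $\chi_{<j+1}$ is small, and $\pi'=(\chi_{<j+1})^+$ obeys the level bounds. By monotonicity and (Promote),
$$t_i(\pi')\ge\Lambda(\pi')-\Lambda(\chi_{<j})\ge2t_i(\pi)+2E.$$
Thus $1+t_i$ at least doubles. It also follows that $\Lambda(\pi')\ge\Lambda(\pi)$, so none of $t_1,\dots,t_{i-1}$ decreases. We replace $\pi$ by $\pi'$. ∎

## 8. Main result

Let $q$ be an integer larger than a suitable absolute constant, and let $c$ be an integer with $1\le c\le\log q$. Set
$$\rho=q^c,\quad d=3c,\quad D=5c,\quad L=\lceil2c\log q\rceil,\quad n=153c^2,$$
$$W=q^9,\quad K=q^{10c},\quad Q=q^{35c^2},\quad\Omega=[W]\times\{0,\dots,Q-1\},$$
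$$P=|\Omega|^n=q^{O(c^4)},\quad T=\lceil2\log P\rceil,\quad E=3\ln P.$$
The quantities $d,L,n,T,E$ are all bounded by a fixed polynomial in $\log q$.

A point $\omega\in\Omega^n$ defines an input $y(\omega)$ as follows. The value $y_w(\omega)$ is the largest $u$ such that $(w,u)$ is an entry of $\omega$, or $0$ if there is no such entry. In this way we regard threshold lists as functions on $\Omega^n$.

### 8.1. A random list

A *label* is a tuple $(s,\tau,i,t,j)$ consisting of a phase $s\in\{0,\dots,q\}$, a *round* $\tau\in[q]$, and indices $i\in[n]$, $t\in\{0,\dots,L\}$, $j\in[q]$. There are at most $q^4$ labels.

Independently, choose a uniform pair $(w,u)\in\Omega$ for each label and a uniform shift $\theta_s\in[K^d]$ for each phase. The *element* of a label is
$$\big(w,\ (u+\theta_s)\bmod Q\big).$$
The elements are independent and uniform in $\Omega$.

Each label with $s\ge1$ contributes one rule. Its variable and threshold are given by the label's element, and its output is $(-1)^t$. The list $g$ consists of a default rule followed by these rules, sorted by $(s,\tau,t)$. Phase $0$ contributes no rules.

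**Theorem 8.1.** *Let $U:\Omega^n\to\mathbb R^\rho$ have norms at most $R$, where $R\ge P$ and $\log\log R\le q^{1/d}-4$. Then $U$ realizes $g$ with unit margin with probability at most $1/2$.*

*Proof.* Take $\alpha,\sigma,\omega^*$ from Lemma 4.1. Let $\mathcal F$ be the space of functions $\sqrt\alpha\,\langle v,U\rangle$ for $v\in\mathbb R^\rho$. None of these objects depends on $g$. With $B=6\ln R$, the hypotheses give
$$I+\sum_\omega\alpha(\omega)U(\omega)U(\omega)^{\mathsf T}\preceq e^BI,\qquad(1+\log(1+B))^d\le q.\tag{8.1}$$

Put $\kappa(0)=0$ and $\kappa(\ell)=K^{\ell-1}$ for $\ell\ge1$. For a profile $\pi$ on phases $1,\dots,q$, let $Y(\pi)$ be the set of points $\omega$ such that
$$y_w(\omega)<u+\theta_s+\kappa(\pi_s)\tag{8.2}$$
for every label, where $s\ge1$ is its phase and $(w,u)$ is its pair. Define
$$H(\pi)=I+\sum_{\omega\in Y(\pi)}\alpha(\omega)U(\omega)U(\omega)^{\mathsf T}.$$
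We describe three events, each of which fails with probability $O(1/q)$.

*Event 1: no collisions.* The variables $w$ of all labels are distinct, none of them occurs in $\omega^*$, and every label has $u+\theta_s<Q$. The failure probability is at most
$$q^8/W+nq^4/W+q^4K^d/Q=O(1/q).$$

*Event 2: good rounds are frequent.* Fix a point $\omega$ and a round of some phase, and let $a=(a_{i,t,j})$ be the elements of that round. Form the grid $b$ with $b_{i0}=\omega_i$ and $b_{ij}=a_{i,0,j}$ for $j\in[q]$.

For uniform $j\in\{0,\dots,q\}^n$, let $J=\{i:j_i=0\}$ be the set of entries that $b[j]$ retains from $\omega$. Since $n\le q^{1/3}$,
$$\Pr[|J|>d]\le(n/q)^{d+1}\le\rho^{-2}.\tag{8.3}$$
For $|J|\le d$, restrict the functions in $\mathcal F$ by fixing the entries in $J$ to those of $\omega$. At least $n-d\ge6D^2$ entries remain free. Let $\eta_J$ be the quantity of Lemma 5.1 for this restricted space and the part of $a$ with $i\notin J$. For $|J|>d$, put $\eta_J=1$.

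Let $\eta=\mathbf E_J\,\eta_J$. By Lemma 5.1 and (8.3), $\mathbf E_a\,\eta\le8\rho^{-2}$. Call the round *good for $\omega$* if
$$\sigma(b)\le8\rho\qquad\text{and}\qquad\eta\le32\rho^{-2}.$$
By Markov's inequality, this has probability at least $1/2$, independently for different rounds.

Event 2 says that for every point and every phase, any $T$ consecutive rounds include a good one. It fails with probability at most $P(q+1)q\,2^{-T}\le1/q$.

*Event 3: no sudden growth.* For every small profile $\pi$ and every $v\ne0$,
$$\ln\frac{H(\pi)[v]}{H(\pi^0)[v]}\le\frac1{2d}\ln\frac{H(\pi^+)[v]}{H(\pi^0)[v]}+1.\tag{8.4}$$
To bound the failure probability, fix $\pi$. Let $s$ be its last nonzero phase, and let $\ell\le d$ be the level there. Condition on all random choices except $\theta_s$.

Define $G_x$ like $H(\pi)$, but with the integer $x$ in place of $\theta_s+\kappa(\pi_s)$ in the constraints (8.2) of phase $s$. The sequence $G_x$ is nondecreasing and does not depend on $\theta_s$. Moreover,
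$$H(\pi^0)=G_{\theta_s},\qquad H(\pi)=G_{\theta_s+K^{\ell-1}},\qquad H(\pi^+)=G_{\theta_s+K^\ell}.$$
Partition $[K^d]$ into progressions $\{x_0+kK^{\ell-1}:0\le k<K\}$. On each one, apply Lemma 6.1 with $H_k=G_{x_0+kK^{\ell-1}}$ and $\gamma=1/(2d)$. For $\theta_s$ in the progression we have $H_K\preceq G_{\theta_s+K^\ell}$. So (8.4) fails for $\pi$ with probability at most
$$2d\rho\ln(1+B)/K\le2d\rho q/K.$$
There are at most $(q(d+1)+1)^d\le q^{6c}$ small profiles. Event 3 therefore fails with probability at most $6c\,q^{1-3c}=O(1/q)$.

All three events hold with probability at least $1/2$. Suppose that they hold and that a unit vector $v$ realizes $g$ with unit margin. We derive a contradiction. Put
$$f=\sqrt\alpha\,\langle v,U\rangle,\qquad\Lambda(\pi)=\ln\max_{\omega\in Y(\pi)}f(\omega)^2.$$
Every $Y(\pi)$ contains $\omega^*$, and $|f(\omega^*)|\ge1$. Hence $\Lambda$ is nondecreasing with values in $[0,B]$.

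By Event 1, membership in $Y(\pi)$ is a condition on each entry of a point separately. Each entry makes at most one non-default rule fire. The element of a label in phase $s\ge1$ makes its own rule fire, and it is allowed as soon as $\pi_s\ge1$. We now check the hypotheses of Lemma 7.1.

*(Gain).* Let $\pi$ vanish on phases $s,\dots,q$. Let $X_\tau$ be the set of points of $Y(\pi+\mathbf e_s)$ at which no rule of phase $s$ after round $\tau$ fires, and let $S_\tau=\max_{X_\tau}|f|$. Then $X_0=Y(\pi)$ and $X_q=Y(\pi+\mathbf e_s)$.

Fix $\tau\le q-T$ and a point $\omega$ attaining $S_\tau$. Among rounds $\tau+1,\dots,\tau+T$ of phase $s$, choose one that is good for $\omega$, and let $a$ be its array.

Consider a point that retains the entries of $\omega$ in $J$ and has the entries $a_{i,z_i,j_i}$ for $i\notin J$. It lies in $X_{\tau+T}$. If $J\ne[n]$, the last rule firing at it belongs to the chosen round and has $t=\max_iz_i$. So for $|J|\le d$, the restriction of $f/S_{\tau+T}$ is alternating. It follows that $\mathbf E_j|f(b[j])|\le\eta\,S_{\tau+T}$. By (4.1),
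$$S_\tau^2\le2\sigma(b)\,\eta\,S_{\tau+T}^2\le\frac{512}\rho\,S_{\tau+T}^2\le e^{-1}S_{\tau+T}^2.$$
Consequently $\Lambda(\pi+\mathbf e_s)-\Lambda(\pi)\ge\lfloor q/T\rfloor\ge(d+2)E$.

*(Drop).* Let $\omega$ attain $S=\max_{Y(\pi)}|f|$, and take a round of phase $0$ that is good for $\omega$. Its elements affect no rule, so every point of its grid lies in $Y(\pi)$. Let $S'$ be the maximum of $|f(b[j])|$ over those $j$ with $|J|\le d$. By (4.1) and (8.3),
$$S^2\le16\rho\,(\rho^{-2}S^2+S'^2),$$
so $S'^2\ge S^2/(32\rho)$. At a point attaining $S'$, rules from at most $d$ phases fire. One of the $d+1$ nonzero phases of $\pi$ can therefore be set to zero without losing this point. The loss in $\Lambda$ is at most $\ln(32\rho)\le E$.

*(Promote).* For every profile,
$$\Lambda(\pi)\le\ln H(\pi)[v]\le\Lambda(\pi)+\ln(P+1).$$
Since $1+2\ln(P+1)\le E$, the required inequality follows from (8.4).

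Lemma 7.1 with $m=q$ now gives $q<(1+\log(1+B))^d$. This contradicts (8.1). ∎

### 8.2. Sampling the rows

**Theorem 8.2.** *Suppose that $q^{1/d}\ge2c\log q$. There are $P^4$ threshold lists whose matrix $A=[g(y(\omega))]_{g,\omega}$ satisfies*
$$\log\log\operatorname{spr}_\rho(A)\ge q^{1/(3c)}-2c\log q.$$

*Proof.* Define $S\ge2$ by $\log\log S=q^{1/d}-2c\log q$. Put $Z=2\rho S$ and $R=(\rho Z)^{\rho+2}$. For large $q$ we have $R\ge2^q\ge P$ and $\log R\le\frac1{16}\rho^2\log S$. So $R$ meets the hypotheses of Theorem 8.1.

By that theorem and Proposition 2.4, any map $U:\Omega^n\to\mathbb Z^\rho$ with entries bounded by $Z$ realizes the random list with probability at most $1/2$.

Draw $P^4$ lists independently. By Proposition 2.5, the probability that some such $U$ realizes all of them is at most $2^{O(P^3)}2^{-P^4}<1$. Fix a draw for which none does. By Proposition 2.3, its matrix has no sign-representation of rank at most $\rho$ and spread at most $S$. ∎

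**Theorem 1.1 (Restated).** *For every $C\ge1$ there is $\delta>0$ such that, for all large $r$, some $N\times N$ sign matrix $A$ with $N\le r^{1/\delta}$ has sign-rank at most $r$ and $\operatorname{spr}_{r^C}(A)\ge2^{2^{N^\delta}}$.*

*Proof.* Take $q=\lfloor r^{1/18}\rfloor$ and $c=\lceil19C\rceil$, so that $r^C\le q^c$. Let $A$ be the matrix of Theorem 8.2, with columns repeated to make it square of order $N=P^4=q^{O(c^4)}$.

By Proposition 3.1 with $k=1$, its sign-rank is at most $W^2=q^{18}\le r$. For large $r$ we have $q^{1/(3c)}-2c\log q\ge N^\delta$ with $\delta=\Omega(c^{-5})$. ∎

*Proof of Theorem 1.2.* Here $W$ and $Q$ are as in the statement of that theorem. The range of $C$ ensures that $W^{1/C}\ge(\log W)^{1000}$.

For the upper bound, apply Proposition 3.1 with $k=\lfloor C/2\rfloor\ge C/4$. The rank is at most $W^C$, and
$$\log\log S=O(C\,W^{4/C}\log^3W)\le W^{9/C}.$$

For the lower bound, take $q=\lfloor W^{1/9}\rfloor$ and $c=\lceil10C\rceil\le11C$. Then $W\le q^{10}$, $W^C\le q^c$, $c\le\log q$, and $q^{35c^2}\le Q$. Apart from repeated rows and columns, the matrix of Theorem 8.2 is a submatrix of $\mathrm{DL}_{W,Q}$. Hence
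$$\log\log\operatorname{spr}_{W^C}(\mathrm{DL}_{W,Q})\ge W^{1/(330C)}-O(\log^2W)\ge W^{1/(1000C)}.\qquad∎$$

## 9. Open problems

Our bound on the sign-rank in Theorem 1.1 is a small power of $N$. Can matrices of *constant* sign-rank require doubly exponential spread in every constant rank? We do not know whether every matrix of sign-rank $3$ has a sign-representation of rank $100$ with $\operatorname{poly}(N)$ bits per entry.

The second problem concerns larger slack. By Proposition 3.1, threshold lists need only quasipolynomially many bits at rank $W^{O(\log W)}$. Does a quasipolynomial increase in rank have this effect on every sign matrix? A positive answer would bound the number of coins needed in $\mathsf{UPP}^{cc}$ by $2^{\operatorname{poly}(n)}$.

Finally, the rows in Theorem 1.1 are chosen at random. An explicit choice would be of interest.
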